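# Sharp Thresholds for Dynamical Point Cloud Registration with Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *matrix-weighted* point cloud registration with known correspondences in $\mathbb R^d$, which models anisotropic noise as well as point-to-line and point-to-plane measurements. We let $K$ rigid copies of the model cloud move in continuous time under virtual springs and viscous damping. One copy with isotropic weights in $\mathbb R^3$ is the system introduced by Yang (2020). We assume that the stiffness of the weights on affine displacements lies between $1$ and $\kappa$ times the mass, and that the optimum has a positive *margin* $\alpha$. The margin equals $1$ for noiseless data, and for isotropic weights it is positive exactly when the optimum is unique.

We prove that if $\kappa<1+K\alpha$, then almost every choice of initial poses and velocities leads to exponential convergence to the *global* optimum. If $K\ge K_d$, where $K_3=4$ and $K_d=d$ otherwise, the same holds for *every* finite $\kappa$. Both bounds are sharp for this system: whenever $K<K_d$ and $\kappa>1+K\alpha$, some instance has a stable spurious equilibrium. For noiseless 3D data, the thresholds for one, two, three and four bodies are therefore $2$, $3$, $4$ and $\infty$.

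## 1 Introduction

*Point cloud registration* asks for the rigid motion that best carries a model cloud onto an observed scene. Given correspondences $x_i\leftrightarrow y_i$ in $\mathbb R^d$, $d\ge2$, and symmetric weights $W_i\succeq0$, we consider

$$
\min_{R\in\mathrm{SO}(d),\;t\in\mathbb R^d} f(R,t),\qquad f(R,t)=\sum_{i=1}^N (Rx_i+t-y_i)^{\mathsf T}W_i\,(Rx_i+t-y_i).\tag{1}
$$

With inverse covariances as weights, (1) is maximum likelihood estimation under Gaussian noise. With orthogonal projectors as weights, it registers points to lines and planes. The isotropic case $W_i=m_iI$ has a closed-form solution [1, 2]. The general case is handled by local iterations or by global methods such as semidefinite relaxation [3], whose tightness can deteriorate with anisotropy [4].

Yang [5] treated the isotropic 3D problem as the motion of a damped rigid body pulled by springs. He proved that trajectories approach the *set* of equilibria, and conjectured that the spurious equilibria are unstable. Yang, Doran and Slotine [6, Theorem 11] proved this for generic clouds: there are three spurious equilibria, each unstable and each a half-turn away from the optimum. Almost global convergence for such potentials on $\mathrm{SO}(3)$ goes back to Koditschek's work on attitude control [7]. These results use the fact that the isotropic cost is *linear* in $R$. Global convergence was also observed in [6] with point-to-line and point-to-plane correspondences, but its analysis was left open.

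**Contributions.** We determine how much anisotropy the dynamical approach tolerates. The answer involves a stiffness ratio $\kappa$, assumed finite, and a margin $\alpha$, both defined in Section 2.

Our first contribution is almost global exponential convergence of a single body to the solution of (1) whenever $\kappa<1+\alpha$. This holds in every dimension and for every positive damping. The case $\kappa=1$ covers every isotropic instance with a unique optimum, and we also treat isotropic instances with several optima. For $\alpha>0$, the half-turn property of [6] extends to an explicit angle bound.

Our second contribution is a system of $K$ coupled bodies that raises the threshold to $1+K\alpha$ when $\alpha>0$. The threshold disappears once $K$ reaches

$$
K_d=\begin{cases}4,&d=3,\\ d,&d\ne3.\end{cases}
$$

Our third contribution is to show that neither $1+K\alpha$ nor $K_d$ can be improved for this system. For one body, the threshold is sharp for every prescribed model cloud of affine dimension at least $d-1$.

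Throughout, "almost every" refers to initial poses *and* velocities. The guarantees thus apply after an arbitrarily small random perturbation, with a density, of any initial state.

The idea of compensating for poor conditioning with extra variables comes from the Burer–Monteiro method. Condition-number thresholds are known for low-rank factorization [8] and for synchronization [9, 10]. Our lifting instead averages $K$ rotations, which gives a point of the convex hull of $\mathrm{SO}(d)$, studied in [11]. In 3D, quaternions express this average through a $4\times4$ positive semidefinite matrix, so $K_3=4$ parallels the known full-rank guarantee for unconstrained factorizations (see [8]). In dimension $d$ the corresponding matrix in [11] has size $2^{d-1}$, whereas we need only $d$ bodies for $d\ge4$.

Section 2 builds the system and Section 3 proves the convergence theorem. Section 4 gives the matching counterexamples and an application to Gaussian noise. Section 5 concludes.

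## 2 Dynamical Construction for Anisotropic Registration

Give the point $x_i$ a mass $m_i>0$, and shift the model so that $\sum_i m_ix_i=0$. Put $M=\sum_i m_i$ and $C=\sum_i m_ix_ix_i^{\mathsf T}$. For matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Frobenius product and norm. The cost $f$ is defined on all affine maps $z=(A,t)$, and we set

$$
\|z\|^2=\sum_i m_i|Ax_i+t|^2=\operatorname{tr}(ACA^{\mathsf T})+M|t|^2,\qquad Q(z)=\sum_i (Ax_i+t)^{\mathsf T}W_i(Ax_i+t).
$$

Our **standing assumptions** are

$$
\operatorname{rank}C\ge d-1,\qquad \|z\|^2\le Q(z)\le\kappa\|z\|^2\quad\text{for all affine }z.\tag{2}
$$

In 3D the first says that the model is not collinear. The second holds if $m_iI\preceq W_i\preceq\kappa m_iI$, but it also allows singular weights. Indeed, after scaling the masses it holds with some finite $\kappa$ whenever $Q$ is positive on every nonzero affine displacement of the cloud.

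Write $\beta=\kappa-1$ and $Q_+=Q-\|\cdot\|^2$, so that $0\le Q_+\le\beta\|\cdot\|^2$. A quadratic form written with two arguments denotes its symmetric bilinear form.

**State space.** A configuration is $q=(z_1,\dots,z_K)$ with $z_k=(R_k,t_k)\in\mathrm{SO}(d)\times\mathbb R^d$, and a state is $s=(q,\dot q)$. A bar denotes the arithmetic mean over $k$. Each body carries the masses $m_i/K$, so the kinetic energy is

$$
\tfrac12|\dot q|^2=\frac1{2K}\sum_k\|\dot z_k\|^2 .
$$

A nonzero skew matrix has rank at least two, so by (2) this defines a Riemannian metric. Gradients and Hessians of the potential are taken in this metric.

**Virtual springs and damping.** An anisotropic spring joins $y_i$ to the centroid of the $K$ copies of $x_i$, and isotropic springs join the copies to that centroid. The potential energy is

$$
V_p(q)=f(\bar z)+\frac1K\sum_k\|z_k-\bar z\|^2
=g(\bar z)+\operatorname{tr}C+\frac MK\sum_k|t_k|^2,\tag{3}
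$$

where $g=f-\|\cdot\|^2$. It equals $f$ when the bodies coincide. Every particle experiences viscous damping with coefficient $\mu>0$ per unit mass.

**Forces and torques.** For $z=(A,t)$ with residuals $r_i=Ax_i+t-y_i$, define

$$
B(z)=AC-\sum_iW_ir_ix_i^{\mathsf T},\qquad b(z)=Mt-\sum_iW_ir_i .
$$

Expanding the quadratic function $g$ gives

$$
g\big(z+(Z,u)\big)=g(z)-2\langle B(z),Z\rangle-2\,b(z)^{\mathsf T}u+Q_+\big((Z,u)\big).\tag{4}
$$

**Proposition 1 (Dynamics of the System).** *Let $\dot R_k=R_k\Omega_k$, $B=B(\bar z)$ and $b=b(\bar z)$. The equation of motion $\nabla_{\dot q}\dot q+\mu\dot q+\operatorname{grad}V_p=0$ reads*

$$
M(\ddot t_k+\mu\dot t_k)=2(b-Mt_k),\qquad
\operatorname{skew}\big((\dot\Omega_k+\Omega_k^2+\mu\Omega_k)C\big)=2\operatorname{skew}(R_k^{\mathsf T}B).\tag{5}
$$

*Its equilibria are the states at rest for which, for every $k$, $Mt_k=b$ and $T_k:=R_k^{\mathsf T}B$ is symmetric.*

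*Proof.* By (3) and (4), a variation $(R_k\Xi,u)$ of body $k$, with $\Xi$ skew, changes $V_p$ to first order by $-\frac2K[\langle B,R_k\Xi\rangle+(b-Mt_k)^{\mathsf T}u]$. The inertial and damping terms contribute $\frac1K[\langle(\ddot R_k+\mu\dot R_k)C,R_k\Xi\rangle+M(\ddot t_k+\mu\dot t_k)^{\mathsf T}u]$. The sum vanishes for all $\Xi,u$ exactly when (5) holds. ∎

For $d=3$, $K=1$ and $W_i=m_iI$, this is the system of [5].

**The margin.** We identify a *plane* with its rank-two orthogonal projector $\Pi$. A *generator* of $\Pi$ is $\Omega=vw^{\mathsf T}-wv^{\mathsf T}$, where $v,w$ is an orthonormal basis of the plane. It satisfies $\Omega^{\mathsf T}\Omega=\Pi$. By (2), $\gamma:=\min_\Pi\operatorname{tr}(\Pi C)>0$.

Fix a solution $z^\star=(R^\star,t^\star)$ of (1). Let $q^\star=(z^\star,\dots,z^\star)$, $s^\star=(q^\star,0)$, $B^\star=B(z^\star)$ and $T^\star=R^{\star\mathsf T}B^\star$. Proposition 1 with $K=1$ shows that $T^\star$ is symmetric and $b(z^\star)=Mt^\star$. Hence $s^\star$ is an equilibrium for every $K$. The *margin* is

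$$
\alpha=\min_\Pi\frac{\operatorname{tr}(\Pi T^\star)}{\operatorname{tr}(\Pi C)} .\tag{6}
$$

For noiseless data $T^\star=C$, so $\alpha=1$.

## 3 Stability Analysis

We use two standard results.

**Theorem 2 (Łojasiewicz Inequality [12]).** *If $E$ is real analytic near $p$, there are $c>0$ and $\vartheta\in(0,\frac12]$ such that $|E-E(p)|^{1-\vartheta}\le c|\nabla E|$ near $p$.*

**Theorem 3 (Center-Stable Manifold [13, Theorem III.7]).** *Let $p$ be a fixed point of a $C^1$ local diffeomorphism $\varphi$, and suppose $D\varphi(p)$ has an eigenvalue of modulus greater than one. Then $p$ has an open neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.*

Call an equilibrium a *strict saddle* if $\operatorname{Hess}V_p$ has a negative eigenvalue there. The next proposition reduces the dynamical question to one about $V_p$. Its three parts adapt arguments from [14], [15] and [16], respectively.

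**Proposition 4 (Convergence to One Equilibrium).**

1. *Every trajectory of (5) converges to a single equilibrium.*
2. *If $q^\circ$ is a local minimizer of $V_p$, then $(q^\circ,0)$ is Lyapunov stable.*
3. *Strict saddles are linearly unstable, and the initial states that converge to strict saddles form a null set.*

*Proof.* The energy $V=\frac12|\dot q|^2+V_p$ satisfies $\dot V=-\mu|\dot q|^2$. Its sublevel sets are compact, by (3) and the convexity of $g$. Solutions therefore exist for all positive time.

Fix a sublevel set, and put $E=V+\varepsilon\langle\operatorname{grad}V_p,\dot q\rangle$ and $\delta=|\dot q|+|\operatorname{grad}V_p|$. For small $\varepsilon>0$, there is $c_1>0$ such that on this set

$$
\dot E=-\mu|\dot q|^2+\varepsilon\operatorname{Hess}V_p(\dot q,\dot q)-\varepsilon\mu\langle\operatorname{grad}V_p,\dot q\rangle-\varepsilon|\operatorname{grad}V_p|^2\le-c_1\delta^2 .
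$$

Also $|\dot s|+|\nabla E|\le c_2\delta$ there, in any fixed metric on the state space.

Since $\delta^2$ is integrable in time, a trajectory has a cluster point $s^\circ$ that is an equilibrium, and $E$ decreases to $E(s^\circ)$. If it attains this value, the trajectory is stationary from then on. Otherwise Theorem 2 gives

$$
|\dot s|\le-c_3\big[(E-E(s^\circ))^\vartheta\big]^{\displaystyle\cdot}
$$

while $s$ is in a fixed neighborhood of $s^\circ$. Thus the length traveled from a state $s_0$ before leaving that neighborhood is at most $c_3(E(s_0)-E(s^\circ))^\vartheta$. Taking $s_0$ on the trajectory close enough to $s^\circ$ shows that it never leaves and has finite length. This proves part 1.

Near a local minimizer $q^\circ$ we have $|\operatorname{grad}V_p|^2\le c_4(V_p-V_p(q^\circ))$. For small $\varepsilon$, it follows that $E\ge E(s^\circ)$ near $s^\circ=(q^\circ,0)$. The same length bound then applies to every trajectory starting near $s^\circ$, which proves part 2.

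At an equilibrium, the linearization is $\ddot\xi+\mu\dot\xi+\operatorname{Hess}V_p\,\xi=0$. Its eigenvalues are

$$
\tfrac12\big(-\mu\pm\sqrt{\mu^2-4\lambda}\big),\qquad\lambda\in\operatorname{spec}(\operatorname{Hess}V_p).\tag{7}
$$

One of them is positive at a strict saddle, so Theorem 3 applies to the time-one map $\varphi$. Countably many of the resulting neighborhoods cover all strict saddles. An orbit that converges to a strict saddle eventually stays in one of them. Its initial state therefore lies in a countable union of preimages of null sets under iterates of $\varphi$. These preimages are null because $\varphi$ is a local diffeomorphism. ∎

We next record three identities at an equilibrium $(q,0)$. By (3), (4) and $b=Mt_k$, every configuration $q'$ satisfies

$$
V_p(q')-V_p(q)=Q_+(\bar z'-\bar z)+\frac1K\sum_k\Big[2\langle B,R_k-R_k'\rangle+M|t_k'-t_k|^2\Big].\tag{8}
$$

Substitute $z_k'=(R_ke^{\epsilon\Omega_k},t_k+\epsilon u_k)$ with $\Omega_k$ skew. The coefficient of $\epsilon^2$ is $\mathcal H=\frac12\operatorname{Hess}V_p$, namely

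$$
\mathcal H=\frac1K\sum_k\Big[\operatorname{tr}(\Omega_kT_k\Omega_k^{\mathsf T})+M|u_k|^2\Big]+Q_+\Big(\frac1K\sum_k(R_k\Omega_k,u_k)\Big).\tag{9}
$$

Finally, for $R'\in\mathrm{SO}(d)$, the matrix $R_k^{\mathsf T}R'$ rotates mutually orthogonal planes $\Pi_j$ through angles $\theta_j\in(0,\pi]$ and fixes their common complement. Since $T_k$ is symmetric,

$$
\langle B,R_k-R'\rangle=\sum_j(1-\cos\theta_j)\operatorname{tr}(\Pi_jT_k).\tag{10}
$$

**Corollary 5 (Global Optimizer).** *An equilibrium with $\operatorname{tr}(\Pi T_k)\ge0$ for all $k$ and all planes $\Pi$ minimizes $V_p$ globally. If $\alpha>0$, then every configuration satisfies*

$$
V_p(q)-f(z^\star)\ge\min(1,\alpha)\,\frac1K\sum_k\|z_k-z^\star\|^2.\tag{11}
$$

*If $\kappa=1$, then $\alpha>0$ if and only if (1) has a unique solution.*

*Proof.* The first claim follows from (8) and (10). For the second, apply these identities at $q^\star$, and use (6) with $(R-R^\star)^{\mathsf T}(R-R^\star)=2\sum_j(1-\cos\theta_j)\Pi_j$. In particular, $\alpha>0$ implies uniqueness. Conversely, if $\kappa=1$ then $Q_+=0$, and rotating in a plane with $\operatorname{tr}(\Pi T^\star)\le0$ does not increase $f$. ∎

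The next result supplies both the threshold and the extension of the half-turn property.

**Proposition 6 (Characterization of Spurious Equilibria).** *Suppose $\alpha>0$. At every equilibrium other than $s^\star$:*

1. *$\operatorname{Hess}V_p$ has an eigenvalue at most $2\big(\frac{\kappa-1}{K}-\alpha\big)$;*
2. *some $R_k^{\mathsf T}R^\star$ has a rotation angle $\theta\in(0,\pi]$ with $\displaystyle\cos\frac\theta2\le\frac{\kappa-1}{\kappa-1+2\alpha}$.*

*Proof.* Put $\zeta=\bar z-z^\star$ and $\Delta=B-B^\star$. Subtracting the gradients of $g$ at $\bar z$ and $z^\star$ gives

$$
Q_+\big(\zeta,(Z,u)\big)=-\langle\Delta,Z\rangle-M(\bar t-t^\star)^{\mathsf T}u .\tag{12}
$$

Let $e_k=\langle\Delta,R^\star-R_k\rangle$. Taking $(Z,u)=\zeta$ yields

$$
\frac1K\sum_ke_k=Q_+(\zeta)+M|\bar t-t^\star|^2 .
$$

If every $R_k$ equaled $R^\star$, we would get $t_k=\bar t=t^\star$, which is excluded. Since $e_k=0$ whenever $R_k=R^\star$, there is a $k$ with $R_k\ne R^\star$ and $e_k\ge Q_+(\zeta)\ge0$.

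Fix this $k$. Let $\Pi_j,\theta_j$ be the planes and angles of $U=R_k^{\mathsf T}R^\star$, and let $\Xi_j$ be a generator of $\Pi_j$. Set

$$
c_j=\operatorname{tr}(\Pi_jC),\qquad a_j=\frac{\operatorname{tr}(\Pi_jT^\star)}{c_j}\ge\alpha,\qquad \lambda_j=-\frac{\operatorname{tr}\big(\Pi_j(T_k+T^\star)\big)}{c_j}.
$$

The rotations $U$ and $U^{\mathsf T}$ have the same planes and angles. Applying (10) at both equilibria therefore gives

$$
e_k=\sum_jc_j\lambda_j(1-\cos\theta_j).\tag{13}
$$

Hence some $\lambda_j\ge0$, which implies $\operatorname{tr}(\Pi_jT_k)\le-\alpha c_j$. Rotate only body $k$, in the direction $\Xi_j$. This direction has squared length $c_j/K$, and (9) gives $\mathcal H\le\frac{c_j}K(-\alpha+\beta/K)$. Part 1 follows.

For part 2, use $R_k^{\mathsf T}\Delta=T_k-UT^\star$ to compute

$$
p_j:=\frac{\langle\Delta,R_k\Pi_j\rangle}{c_j}=-\lambda_j-a_j(1+\cos\theta_j),\qquad p_j':=\frac{\langle\Delta,R_k\Xi_j\rangle}{c_j}=\pm a_j\sin\theta_j .
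$$

For $Z=R_k\sum_j(p_j\Pi_j+p_j'\Xi_j)$, both $\langle\Delta,Z\rangle$ and $\|(Z,0)\|^2$ equal $\sum_jc_j(p_j^2+p_j'^2)$. By (12) and Cauchy–Schwarz, $\langle\Delta,Z\rangle^2\le\beta e_k\|(Z,0)\|^2$. Thus $\sum_jc_j(p_j^2+p_j'^2)\le\beta e_k$. By (13), some index $j$, which we now suppress, satisfies

$$
p^2+p'^2=\lambda^2+4a(\lambda+a)\chi^2\le2\beta\lambda(1-\chi^2),\qquad\chi=\cos(\theta/2).
$$

If $\chi=0$, we are done. Otherwise $p'\ne0$, so $\lambda>0$. Using $\lambda^2+4a^2\chi^2\ge4a\lambda\chi$ and dividing by $2\lambda(1+\chi)$ gives $2a\chi\le\beta(1-\chi)$. Hence $\chi\le\beta/(\beta+2\alpha)$. ∎

For $\kappa=1$, part 2 forces $\theta=\pi$, as in [6].

Proposition 6 moves one body at a time. To remove the restriction on $\kappa$, we move several bodies while keeping their mean fixed to first order. We count such directions with a classical inertia argument (cf. [17]). Write $n_-$ for the number of negative eigenvalues.

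**Lemma 7 (Inertia).** *Let $G$ be an invertible symmetric operator, $L$ a linear map between Euclidean spaces, and $h$ a quadratic form. If $\langle x,Gx\rangle+h(Lx)\ge0$ for all $x$, then $n_-(G)=n_-(LG^{-1}L^{\mathsf T})$.*

*Proof.* If $Lx=0$ and $\langle x,Gx\rangle=0$, then $x$ is a zero of a nonnegative quadratic form and so lies in its kernel. This gives $Gx=0$, hence $x=0$. Therefore $G$ is positive definite on $\ker L$. The $G$-orthogonal complement of $\ker L$ is the range of $G^{-1}L^{\mathsf T}$, and it carries the whole negative index of $G$. Pulling $G$ back by $G^{-1}L^{\mathsf T}$ gives $LG^{-1}L^{\mathsf T}$. ∎

**Proposition 8 ($K_d$ Bodies Suffice).** *If $K\ge K_d$, every equilibrium is a strict saddle or a global minimizer of $V_p$.*

*Proof.* Consider an equilibrium that is not a strict saddle. By (9), there is a quadratic form $h$ such that

$$
\sum_k\operatorname{tr}(\Omega_kT_k\Omega_k^{\mathsf T})+h\Big(\sum_kR_k\Omega_k\Big)\ge0\quad\text{for all skew }\Omega_1,\dots,\Omega_K.\tag{14}
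$$

Take a polar decomposition $B=O\Sigma$, with $O$ orthogonal and $\Sigma=(B^{\mathsf T}B)^{1/2}$. Let $E_\sigma$ be the eigenspace of $\Sigma$ for the eigenvalue $\sigma$, and put $J_k=O^{\mathsf T}R_k$. Then $T_k=J_k^{\mathsf T}\Sigma$ and $T_k^2=\Sigma^2$, so $T_k$ commutes with $\Sigma$. For $\sigma>0$, the matrix $J_k$ therefore restricts to the symmetric involution $T_k/\sigma$ of $E_\sigma$. Being orthogonal, $J_k$ also preserves $E_0$.

*Step 1: all $T_k$ have the same spectrum.* Fix $\sigma>0$, and let $F_k^\pm$ be the $\pm\sigma$ eigenspaces of $T_k$. They are orthogonal complements in $E_\sigma$. Suppose $\dim F_k^->\dim F_l^-$, and put

$$
\mathcal A=F_k^-\cap F_l^+,\qquad\mathcal B=F_k^+\cap F_l^- .
$$

These are the kernels of the orthogonal projection $F_k^-\to F_l^-$ and of its adjoint. Hence $\dim\mathcal A>\dim\mathcal B$.

The space $\mathcal N=\ker(R_k+R_l)$ contains $\mathcal A$. Its dimension is even, because it is the $-1$ eigenspace of the rotation $R_k^{\mathsf T}R_l$. Choose a unit vector $v\in\mathcal A$, and let $w$ be any unit vector in the nonzero space $\mathcal N\cap v^\perp$. Set $\Omega_k=\Omega_l=\Omega:=vw^{\mathsf T}-wv^{\mathsf T}$, and set the other variations to zero.

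Both $R_k+R_l$ and $T_k+T_l=B^{\mathsf T}(R_k+R_l)$ vanish on $\mathcal N$. So this variation is a zero of the nonnegative form (14), and lies in its kernel. Since the argument of $h$ is zero, this means

$$
T_k\Omega+\Omega T_k=T_l\Omega+\Omega T_l=0 .
$$

Applying these identities to $v$ gives $T_kw=\sigma w$ and $T_lw=-\sigma w$. Thus $\mathcal N\cap v^\perp\subseteq\mathcal B$. Since $\mathcal A\cap\mathcal B=0$, we get $\dim\mathcal A=1\le\dim\mathcal B$, a contradiction.

Now suppose the equilibrium is not a global minimizer. By Corollary 5, the two smallest eigenvalues of the common spectrum have a negative sum. We show that $K<K_d$.

Let $-\sigma<0$ be the smallest eigenvalue, $r$ its multiplicity, and $n=\dim E_\sigma$. Write $D_k=J_k|_{E_\sigma}=I-2P_k$, where $P_k$ is an orthogonal projector of rank $r$. The eigenvalues $p_1,\dots,p_n$ of $\bar P$ lie in $[0,1]$ and sum to $r$.

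*Step 2: the case $r\ge2$.* Restrict (14) to skew matrices $\Omega_k$ that are supported on $E_\sigma$ and commute with $D_k$. Lemma 7 applies with

$$
G(\Omega_k)_k=(\sigma D_k\Omega_k)_k,\qquad L(\Omega_k)_k=\sum_kD_k\Omega_k,
$$

where $L$ takes values in the skew matrices on $E_\sigma$. The negative eigenspace of $G$ consists of the variations supported on the ranges of the $P_k$, so $n_-(G)=K\binom r2$. The adjoint is $L^{\mathsf T}Y=\big(\frac12(D_kY+YD_k)\big)_k$, and therefore

$$
LG^{-1}L^{\mathsf T}Y=\frac K{2\sigma}(\bar DY+Y\bar D).
$$

The eigenvalues of this operator are $\frac K\sigma(1-p_i-p_j)$ for $i<j$. Hence the graph on $\{1,\dots,n\}$ that joins $i\ne j$ when $p_i+p_j>1$ has exactly $K\binom r2$ edges. It has no $r$ disjoint edges, because $\sum_ip_i=r$.

If $r=2$, the edges meet pairwise and so form a star or a triangle. Then $K\le d-1$, or else $K=3$ and $d\ge3$. In both cases $K<K_d$.

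If $r\ge3$, group the edges by $i+j \bmod n$. Each group is a matching, so there are at most $n(r-1)$ edges. Then $K\le2n/r<d\le K_d$.

*Step 3: the case $r=1$.* The second smallest eigenvalue has absolute value $\tau<\sigma$. Put $n'=\dim E_\tau$ and $S_k=J_k|_{E_\tau}$. The matrix $S_k$ is orthogonal, and it is symmetric if $\tau>0$. Restrict (14) to

$$
\Omega_k=\begin{pmatrix}0&X_k\\-X_k^{\mathsf T}&0\end{pmatrix}\quad\text{on }E_\sigma\oplus E_\tau .
$$

The nonzero blocks of $J_k\Omega_k$ are $D_kX_k$ and $-S_kX_k^{\mathsf T}$. So Lemma 7 applies with

$$
G(X_k)_k=(\sigma D_kX_k+\tau X_kS_k)_k,\qquad L(X_k)_k=\Big(\sum_kD_kX_k,\ \sum_kX_kS_k^{\mathsf T}\Big).
$$

Since $\tau<\sigma$ and $r=1$, we have $n_-(G)=Kn'$. The $k$-th block of $G^{-1}$ is $X\mapsto(\sigma D_kX-\tau XS_k)/(\sigma^2-\tau^2)$, and $L^{\mathsf T}(Y,Z)=(D_kY+ZS_k)_k$. Multiplying out gives

$$
\frac{\sigma^2-\tau^2}K\,LG^{-1}L^{\mathsf T}\begin{pmatrix}Y\\Z\end{pmatrix}
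=\begin{pmatrix}\sigma\bar DY-\tau Y\bar S+\sigma Z\bar S-\tau\bar DZ\\[2pt] \sigma Y\bar S^{\mathsf T}-\tau\bar DY+\sigma\bar DZ-\tau Z\bar S^{\mathsf T}\end{pmatrix}.
$$

Let $\ell_i=1-2p_i$ be the eigenvalues of $\bar D$. If $\tau>0$, let $\nu_j$ be the eigenvalues of $\bar S$, and work in eigenbases of $\bar D$ and $\bar S$. If $\tau=0$, take a singular value decomposition $\bar S=U_1\operatorname{diag}(\nu_j)U_2^{\mathsf T}$ and use the variables $YU_2$ and $ZU_1$. In both cases the operator splits into the blocks

$$
\begin{pmatrix}\sigma\ell_i-\tau\nu_j&\sigma\nu_j-\tau\ell_i\\ \sigma\nu_j-\tau\ell_i&\sigma\ell_i-\tau\nu_j\end{pmatrix},
$$

whose eigenvalues are $(\sigma-\tau)(\ell_i+\nu_j)$ and $(\sigma+\tau)(\ell_i-\nu_j)$. Lemma 7 yields

$$
Kn'=\#\{(i,j):\ell_i<|\nu_j|\}+\#\{(i,j):\ell_i<-|\nu_j|\}.
$$

The first count is at most $nn'$. The second is at most $n'$, because $\sum_ip_i=1$ allows at most one negative $\ell_i$. If $n'\ge2$, then $K\le n+1\le d-1$.

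If $n'=1$, then $S_k=\pm1$, and the sign does not depend on $k$. For $\tau>0$ this is Step 1. For $\tau=0$ it follows from Step 1 and $\det J_k=\det O$. Thus $|\nu_1|=1$, the second count is zero, and $K\le n\le d-1$. ∎

We can now prove the main result.

**Theorem 9 (Almost Global Convergence).** *Assume (2), and let $d\ge2$, $K\ge1$ and $\mu>0$. Every trajectory of (5) converges to a single equilibrium, and the following hold.*

1. *Suppose that $\alpha>0$, and that*
$$
\kappa<1+K\alpha\qquad\text{or}\qquad K\ge K_d .
$$
*Then every equilibrium other than $s^\star$ is linearly unstable. From an open set of initial states of full measure, all bodies converge to the unique solution of (1). The convergence is exponential, at every rate below*
$$
\tfrac12\operatorname{Re}\Big(\mu-\sqrt{\mu^2-8\min(1,\alpha)}\Big),
$$
*with a prefactor that may depend on the rate and the trajectory.*

2. *Suppose that $\kappa=1$ or $K\ge K_d$, with no condition on $\alpha$. Then almost every trajectory converges to a global minimizer of $V_p$. If $\kappa=1$, or if the limiting poses coincide, each limiting pose solves (1).*

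*Proof.* In part 1, (11) shows that $q^\star$ is the only global minimizer of $V_p$. Every other equilibrium is a strict saddle, by Proposition 6 or Proposition 8. Proposition 4 then gives convergence to $s^\star$ from almost every state. By (11), the eigenvalues of $\operatorname{Hess}V_p(q^\star)$ are at least $2\min(1,\alpha)$. So (7) shows that $s^\star$ is exponentially stable at the stated rates, and its basin is open.

In part 2, every equilibrium that is not a strict saddle minimizes $V_p$. For $K\ge K_d$ this is Proposition 8. For $\kappa=1$ it follows from (9) with $Q_+=0$ and from Corollary 5. Proposition 4 gives the first assertion.

If the limiting poses all equal $z$, then $f(z)=\min V_p\le f(z^\star)$. If $\kappa=1$, then $g$ is affine and $V_p=\frac1K\sum_kf(z_k)$, so each limiting pose minimizes $f$. ∎

Part 1 cannot be extended to negative margins when $K\ge2$. If $\operatorname{tr}(\Pi T^\star)<0$, take $\Omega_1=-\Omega_2$ to be a generator of $\Pi$ in (9), with all other variations zero. This shows that $s^\star$ is itself a strict saddle.

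## 4 Analytical Examples

### 4.1 Stable Spurious Equilibria

**Theorem 10 (Sharpness).** *Let $d\ge2$, $1\le K<K_d$, $\alpha>0$ and $\kappa>1+K\alpha$. There is an instance with margin $\alpha$ and $m_iI\preceq W_i\preceq\kappa m_iI$ that has a Lyapunov stable equilibrium other than $s^\star$, for every $\mu>0$. In particular, an open set of initial states, including states at rest, fails to converge to $s^\star$. For $K=1$, the centered model and its masses can be prescribed arbitrarily, subject to $\operatorname{rank}C\ge d-1$.*

*Proof.* By Proposition 4, it suffices to find a local minimizer of $V_p$ other than $q^\star$.

*One body and an arbitrary model.* Let $\Pi$ be a plane spanned by eigenvectors of $C$, and write $\Pi^\perp=I-\Pi$. Choose a unit vector $n_i$ in this plane such that $\Pi x_i$ is a multiple of $n_i$. Set

$$
W_i=m_i(\kappa I-\beta n_in_i^{\mathsf T}),\qquad y_i=x_i-(1-\alpha)m_iW_i^{-1}x_i .
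$$

Then $W_i\Pi x_i=m_i\Pi x_i$. For $t=0$ and either $R=I$ or $R=I-2\Pi$, it follows that $W_ir_i=m_i(R-\alpha I)x_i$. Thus $B=\alpha C$ and $b=0$, and both poses are equilibria. By Corollary 5, $(I,0)$ is the unique optimum, and its margin is $\alpha$.

Let $R=I-2\Pi$ and let $\Omega$ be skew. Then $n_i^{\mathsf T}R\Omega\Pi x_i=-n_i^{\mathsf T}\Omega\Pi x_i=0$. Since $\Pi$ commutes with $C$,

$$
\begin{aligned}
Q_+\big((R\Omega,u)\big)&=\beta\|(R\Omega,u)\|^2-\beta\sum_im_i\big(n_i^{\mathsf T}(R\Omega\Pi^\perp x_i+u)\big)^2\\
&\ge\beta\|(\Omega,u)\|^2-\beta\|(\Omega\Pi^\perp,u)\|^2=\beta\|(\Omega\Pi,0)\|^2 .
\end{aligned}
$$

With $T=\alpha(\Pi^\perp-\Pi)C$, formula (9) gives

$$
\mathcal H\ge(\beta-\alpha)\|(\Omega\Pi,0)\|^2+\alpha\|(\Omega\Pi^\perp,0)\|^2+M|u|^2 .
$$

This is positive definite because $\beta>\alpha$. The half-turn is therefore a strict local minimizer.

*Several bodies.* Take the $2d$ points $x_i=\pm\mathbf e_1,\dots,\pm\mathbf e_d$, with

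$$
m_i=\tfrac12,\qquad W_i=\tfrac12(\kappa I-\beta x_ix_i^{\mathsf T}),\qquad y_i=\alpha x_i .
$$

Then $C=I$, $B(I,0)=\alpha I$ and $b(I,0)=0$. Again the optimum is $(I,0)$, with margin $\alpha$. Writing $\operatorname{off}$ for the off-diagonal part, we have

$$
V_p=\text{const}-\frac{2\alpha}K\sum_k\operatorname{tr}R_k+\beta|\operatorname{off}\bar R|^2+\beta(d-1)|\bar t|^2+\frac dK\sum_k|t_k|^2 .
$$

Choose $K$ coordinate planes $\Pi_k$, any two of which share exactly one axis. If $K\le d-1$, use $\operatorname{span}(\mathbf e_1,\mathbf e_{k+1})$. If $K=d=3$, use all three coordinate planes. Let $q^\circ$ be the configuration with $R_k=I-2\Pi_k$ and $t_k=0$.

Near $q^\circ$, split $R_k=Y_k+Z_k$ into its symmetric and skew parts. They commute, and $Y_k^2=I-Z_k^{\mathsf T}Z_k$. The negative spectral projector $\Pi_k'$ of $Y_k$ is a plane close to $\Pi_k$, and it commutes with $Z_k$. Put $Z_k^-=\Pi_k'Z_k$ and $Z_k^+=Z_k-Z_k^-$. From $Y_k=(I-2\Pi_k')(I-Z_k^{\mathsf T}Z_k)^{1/2}$ we obtain

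$$
\operatorname{tr}R_k=d-4+\tfrac12\big(|Z_k^-|^2-|Z_k^+|^2\big)+O(|Z_k|^4).
$$

Since $|\operatorname{off}\bar R|\ge|\bar Z|$, and $\operatorname{off}\bar R=0$ at $q^\circ$,

$$
V_p(q)-V_p(q^\circ)\ge\frac\alpha K\sum_k\big(|Z_k^+|^2-|Z_k^-|^2\big)+\frac\beta{K^2}\Big|\sum_kZ_k\Big|^2-O\Big(\sum_k|Z_k|^4\Big).\tag{15}
$$

Suppose first that $\Pi_k'=\Pi_k$ for all $k$, and let $i,j$ be the axes of $\Pi_k$. For $l\neq k$, exactly one of these axes lies in $\Pi_l$, so the $(i,j)$ entry of $Z_l$ is zero. Hence $|\sum_kZ_k|^2\ge\sum_k|Z_k^-|^2$. The quadratic part of (15) is then at least

$$
\frac\alpha K\sum_k|Z_k^+|^2+\frac{\beta-K\alpha}{K^2}\sum_k|Z_k^-|^2,
$$

which is positive definite.

The commutation constraints are closed and the sphere $\sum_k|Z_k|^2=1$ is compact. So the quadratic part remains uniformly positive definite when each $\Pi_k'$ is close to $\Pi_k$. It dominates the quartic remainder, and $q^\circ$ is a local minimizer. ∎

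For $\alpha=1$, both constructions have $y_i=x_i$. The failure thus occurs even for noiseless data.

### 4.2 Gaussian Measurements

The margin can be bounded without solving (1). In 3D, the constant $\gamma$ below is the smallest principal moment of inertia of the model.

**Corollary 11 (Gaussian Noise).** *Assume (2). Let $y_i=R^\circ x_i+t^\circ+\epsilon_i$ for a rigid motion $z^\circ=(R^\circ,t^\circ)$, where the vectors $W_i^{1/2}\epsilon_i$ are independent standard Gaussians on the ranges of the $W_i$. The conclusion of Theorem 9(1) holds with probability at least*

$$
\Pr\Big[\chi^2_{d(d+1)}<\frac\gamma\kappa\Big]\ \text{ if }K\ge K_d,\qquad
\Pr\Big[\chi^2_{d(d+1)}<\frac\gamma\kappa\Big(1-\frac{\kappa-1}K\Big)^2\Big]\ \text{ if }\kappa<K+1 .
$$

*Proof.* Let $\hat z$ minimize $f$ over all affine maps, so that $f(z)=f(\hat z)+Q(z-\hat z)$. The number $\eta=Q(z^\circ-\hat z)$ is the squared norm of the projection of $(W_i^{1/2}\epsilon_i)_i$ onto the space of vectors $(W_i^{1/2}(Ax_i+t))_i$. It is therefore chi-squared with at most $d(d+1)$ degrees of freedom.

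Optimality of $z^\star$ gives $Q(z^\star-\hat z)\le\eta$. By the normal equations for $\hat z$ and Cauchy–Schwarz, every plane satisfies

$$
\operatorname{tr}\big(\Pi(C-T^\star)\big)=Q\big(z^\star-\hat z,(R^\star\Pi,0)\big)\le\sqrt{\kappa\eta\operatorname{tr}(\Pi C)} .
$$

Hence $\alpha\ge1-\sqrt{\kappa\eta/\gamma}$, and Theorem 9 applies when $\eta$ is below the stated bounds. ∎

## 5 Conclusions

We have extended the convergence theory of spring-based registration from isotropic 3D point clouds to matrix-weighted correspondences in every dimension. Under (2) and with a positive margin, $K$ coupled bodies reach the global optimum from almost every initial state when $\kappa<1+K\alpha$. Four bodies in 3D, or $d$ bodies in any other dimension, do so for every finite $\kappa$. Both bounds are sharp for this system.

We have not treated the boundary case $\kappa=1+K\alpha$ with $K<K_d$, unperturbed starts at rest, or time discretization. Curved primitives and outliers also lie outside the present analysis.

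## References

[1] B. K. P. Horn. Closed-form solution of absolute orientation using unit quaternions. *J. Opt. Soc. Am. A*, 1987.

[2] K. S. Arun, T. S. Huang, and S. D. Blostein. Least-squares fitting of two 3-D point sets. *IEEE TPAMI*, 1987.

[3] J. Briales and J. Gonzalez-Jimenez. Convex global 3D registration with Lagrangian duality. *CVPR*, 2017.

[4] C. Holmes, F. Dümbgen, and T. D. Barfoot. On semidefinite relaxations for matrix-weighted state-estimation problems in robotics. arXiv:2308.07275.

[5] H. Yang. A dynamical perspective on point cloud registration. arXiv:2005.03190.

[6] H. Yang, C. Doran, and J.-J. Slotine. Dynamical pose estimation. *ICCV*, 2021. arXiv:2103.06182.

[7] D. E. Koditschek. The application of total energy as a Lyapunov function for mechanical control systems. *Contemp. Math.* 97, 1989.

[8] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

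[9] S. Ling. Local geometry determines global landscape in low-rank factorization for synchronization. arXiv:2311.18670.

[10] F. Rakoto Endor and I. Waldspurger. Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103.

[11] J. Saunderson, P. A. Parrilo, and A. S. Willsky. Semidefinite descriptions of the convex hull of rotation matrices. *SIAM J. Optim.* 25(3), 2015.

[12] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

[13] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[14] A. Haraux and M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations* 144, 1998.

[15] P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55, 2006.

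[16] I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *ITCS*, 2017.

[17] Y. Chabrillac and J.-P. Crouzeix. Definiteness and semidefiniteness of quadratic forms revisited. *Linear Algebra Appl.* 63, 1984.
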